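# Breaking One Symmetry Is as Hard as Canonicalization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Relaxed equivariance allows a deterministic model to return outputs with less symmetry than its inputs. Canonicalization achieves this, but seems to do far more than is needed: it must select a pose for every input, while a symmetry-breaking model has nothing to do on an asymmetric one. We prove that the two tasks are polynomial-time equivalent for permutation groups. Any general relaxed equivariant method that breaks at least one symmetry of each symmetric input can be turned into a canonicalization method. This holds for every architecture and for tensor features of any fixed order. A model that is told the symmetries of its input still canonicalizes all asymmetric inputs. For models defined only on graphs, efficient symmetry breaking yields an efficient randomized isomorphism test, as does noise injection with nearly minimal entropy.

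## 1. Introduction

An equivariant function passes every symmetry of its input on to its output. This is an obstacle whenever a model has to select one of several equivalent answers, such as a ground state or a shortest path (Smidt et al., 2021; Zhang et al., 2022). Kaba and Ravanbakhsh (2023) proposed *relaxed equivariance* as a deterministic remedy and an alternative to noise injection. They gave linear constraints for relaxed equivariant layers and asked how to scale them to large groups. Ordinary equivariant layers can be built efficiently from generators of the group (Finzi et al., 2021), and one would like an equally general tool for symmetry breaking.

One general tool is available: put the input in a canonical pose and apply an unconstrained network (Kaba et al., 2023). Lawrence et al. (2025) base their probabilistic framework on it, and note that it is expensive on graphs. Canonicalization for permutation groups takes quasipolynomial time (Babai, 2019). Even after recent progress, no polynomial bound is known to us for graph isomorphism, which reduces to it (Hajiaghayi and JafariRaviz, 2026; see also arXiv:2612.35979 and arXiv:2612.39483). Xie and Smidt (2024) avoid canonicalization by using only the stabilizer of the input, and show that their construction must sometimes use redundant noise. These works leave open whether some other method breaks symmetry deterministically at a much lower cost.

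We show that no general method does. The least one can ask of a symmetry-breaking model is that it break one symmetry when there is one to break. We prove that this is already polynomial-time equivalent to canonicalization. The reduction surrounds an input with artificial symmetries, arranged so that *every* way of breaking them selects a pose for the original input. We then treat models that know the stabilizer, models restricted to graphs, and models that use a little noise.

The closest complexity results start from stronger primitives. Gurevich (1997) derives canonical forms from complete invariants. Anders et al. (2024) derive certificates of non-isomorphism from complete symmetry-breaking predicates, which by definition accept exactly one element of each orbit. Our hypothesis allows the model to output a constant on every asymmetric input.

The computational model and the cited results we use are collected in Appendix A.

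## 2. Symmetry Breaking Forces a Choice

A permutation group $G\le \mathrm{Sym}(\Omega)$ acts on the set $T_k(\Omega)$ of order-$k$ tensors. Entries are bit strings, so they can hold any number of finite-precision channels. We write $x\sim x'$ for elements of the same orbit and $G_x$ for the stabilizer. We call $x$ *asymmetric* if $G_x=\{e\}$. *Efficient* means polynomial time in the size of $x$ and of a list of generators of $G$.

**Definition 1 (Kaba et al., 2023; Kaba and Ravanbakhsh, 2023).** A function $\phi:X\to Y$ is *relaxed equivariant* if for all $g_1$ and $x$ there is $g_2\in g_1G_x$ with $\phi(g_1\cdot x)=g_2\cdot\phi(x)$.

The condition $g_2\in g_1G_x$ says that $g_2\cdot x=g_1\cdot x$. The definition is therefore equivalent to

$$x\sim x'\quad\Longrightarrow\quad (x,\phi(x))\sim(x',\phi(x')). \tag{1}$$

**Definition 2.** A relaxed equivariant function $\phi:X\to Y$ is

- a *weak breaker* if $G_x\not\le G_{\phi(x)}$ whenever $G_x\ne\{e\}$;
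- a *complete breaker* if $G_x\cap G_{\phi(x)}=\{e\}$ for all $x$;
- a *canonicalization* if $Y=G$, with the action by left multiplication.

By (1), $\kappa:X\to G$ is a canonicalization exactly when $\kappa(x)^{-1}\cdot x$ is constant on orbits. Each notion in the list implies the previous one.

A small example suggests why a converse could hold. Let $G=C_4=\langle c\rangle$, let $x$ have the half-turn $c^2$ as its only nontrivial symmetry, and let $y=\phi(x)$ break it. Then $\phi(c\cdot x)$ is $c\cdot y$ or $c^3\cdot y$. The pose of the output modulo $c^2$ thus distinguishes $x$ from $c\cdot x$, although the model was never asked to do so. The reason is that $C_2$ has no complement in $C_4$. Xie and Smidt (2024) identified missing complements as the source of redundancy in their construction. They also have a computational cost.

**Proposition 3 (One known symmetry).** Consider simple graphs $x$ with $G_x=\{e,\tau\}$, $\tau\ne e$, under relabeling of the nodes. Let the outputs lie in any sets with efficiently computable membership, equality and group action. Suppose that a relaxed equivariant $\phi$ with $\tau\cdot\phi(x)\neq\phi(x)$ can be computed efficiently from $x$ *and* $\tau$. Then isomorphism of asymmetric graphs can be decided in randomized polynomial time.

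The proof is in Appendix B.1.

## 3. From One Broken Symmetry to Canonicalization

Our main result is that the notions of Definition 2 are computationally equivalent.

**Theorem 4.** Fix $k\ge1$. If one of the following can be computed efficiently for all permutation groups $G\le\mathrm{Sym}(\Omega)$, then so can the other two:

(a) a canonicalization $T_1(\Omega)\to G$;

(b) a weak breaker $T_k(\Omega)\to T_k(\Omega)$;

(c) a complete breaker $T_1(\Omega)\to T_k(\Omega)$.

The reductions are deterministic and use the given function as a black box. To canonicalize for a particular $\Gamma\le S_n$, the breaker is needed only for at most $2n$ groups. They have the form $A\rtimes\Gamma$, with $A$ abelian of prime-power order, and act on $n^{O(k^2)}$ points.

The proof is in Appendix B.4. Canonical labeling of graphs is the case of (a) in which $S_n$ acts on pairs of nodes.

Passing from (b) to (c) only requires iteration. The difficulty is to pass from (c) to (a), since an asymmetric tensor is no easier to canonicalize than before. We use two steps. The first selects a point of a cycle.

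**Lemma 5 (Choosing on a cycle).** Let $G\le\mathrm{Sym}(\Delta)$, let $p\le|\Delta|$ be prime, and let $M$ be the least power of $p$ exceeding $|\Delta|^k$. Suppose we have a complete breaker $T_1\to T_k$ for $G\times\mathbb Z_M$ acting on $\Delta\times\mathbb Z_M$. Given an asymmetric $z\in T_1(\Delta)$ and a $p$-cycle $\sigma\in\mathrm{Sym}(\Delta)$, one call to it lets us efficiently compute a point $\psi(z,\sigma)$ moved by $\sigma$, such that

$$\psi(g\cdot z,\;g\sigma g^{-1})=g\,\psi(z,\sigma)\qquad\text{for all }g\in G.$$

The proof, in Appendix B.2, winds a cycle of length $M$ around $\sigma$. The breaker must destroy the rotational symmetries that this creates. The cycle is too long for the resulting patterns to occur in all $M$ rotations, so we can read off a preferred position.

The second step applies to sets that carry no cyclic order.

**Lemma 6 (Splitting a set).** Suppose that (c) is available. For $\Gamma\le\mathrm{Sym}(\Omega)$, $x\in T_1(\Omega)$ and $U\subseteq\Omega$ with $|U|\ge2$, we can efficiently compute a set $\emptyset\ne\chi(x,U)\subsetneq U$ such that $\chi$ is relaxed equivariant.

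The proof, in Appendix B.3, places one unit of charge on $U$, modulo a prime $p$ dividing $|U|$. Flows between elements of $U$ are added to the group, so the location of the charge carries no information. Breaking the resulting symmetries fixes a charge at each element. These charges sum to $1$ modulo $p$, so they cannot all be equal. The movable charge is modeled on the twist of Cai et al. (1992), and splitting a set by divisibility is familiar from finite choice axioms (Mostowski, 1945).

The proofs use only that the orbit of the input–output pair is determined by the orbit of the input. They therefore also apply to equivariant samplers whose outputs on $x$ lie in a single $G_x$-orbit. The resulting canonical form is the same on every run.

The layers of Kaba and Ravanbakhsh (2023) are built for a known orbit type, and Xie and Smidt (2024) assume a known stabilizer. Such knowledge does not remove the need to canonicalize.

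**Corollary 7 (Known stabilizers).** Suppose that (b) is available only on inputs whose stabilizer is abelian of prime-power order, and only when generators of the stabilizer are supplied. Then asymmetric inputs can be canonicalized efficiently for all permutation groups.

The proof is in Appendix B.5.

## 4. Graphs and Noise Injection

Theorem 4 calls the breaker on extensions of the original group. We next consider a model that accepts only simple graphs, with $S_n$ acting by relabeling.

**Theorem 8.** Suppose that there is an efficient weak breaker from simple graphs to $T_1$ or $T_2$, or an efficient complete breaker from simple graphs to $T_k$ for some fixed $k$. Then

1. graph isomorphism can be decided in randomized polynomial time;
2. canonicalization of graphs reduces in polynomial time to canonicalization of tournaments.

In particular, graphs can be canonicalized efficiently if and only if they have an efficient weak breaker to $T_2$ and tournaments can be canonicalized efficiently.

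The proof is in Appendix B.7.

Noise changes the picture. A uniformly random ordering of the nodes breaks every symmetry, is equivariant in distribution, and is cheap to sample. Its entropy is $\log n!$, while the minimum possible is $\log|G_x|$. Lawrence et al. (2025) attain the minimum through canonicalization and conjecture that low entropy helps learning. Even approaching the minimum is costly.

**Proposition 9.** Fix $k$ and $c\geq 0$. For simple graphs $x$ on $n$ nodes, let $\mu(\cdot\mid x)$ be an efficiently samplable distribution on $T_k([n])$ with $\mu(g\cdot y\mid g\cdot x)=\mu(y\mid x)$. Suppose that for every $x$, we have $G_x\cap G_y=\{e\}$ almost surely and

$$H(\mu(\cdot\mid x))\le\log|G_x|+c\log n .$$

Then graph isomorphism can be decided in randomized polynomial time.

The proof is in Appendix B.6.

## 5. Applications

**General-purpose layers.** A library that builds weak breakers from group generators, and evaluates them in polynomial time, would give polynomial-time canonical labeling of graphs. This is so whether it uses linear constraints, attention, sorting or an inner optimization loop. Conversely, Babai's (2019) algorithm gives a complete breaker in time quasipolynomial in the input size, however large the group.

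**Graph representation learning.** A relaxed equivariant node encoding is a weak breaker as soon as it separates one pair of automorphic nodes in each symmetric graph. Theorem 8 applies to it even if almost all nodes share their encoding with others.

**Combinatorial optimization.** Kaba and Ravanbakhsh (2023) show that an exact solver for a symmetric objective is relaxed equivariant when the optima of each instance $x$ form one $G_x$-orbit. If this orbit has more than one element on every symmetric instance, the solver is a weak breaker. For graph problems with node- or edge-valued solutions, such a solver is then subject to Theorem 8.

**Physics modelling.** Proposition 3 covers systems on arbitrary interaction graphs with a single known twofold symmetry. Selecting a broken-symmetry state consistently across labelings of the sites is at least as hard as testing isomorphism of asymmetric graphs. There is no such obstacle for a fixed finite point group, where one can canonicalize by enumeration.

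## 6. Conclusion

For permutation groups, deterministic symmetry breaking and canonicalization are the same computational problem up to polynomial overhead. This is an equivalence between exact, worst-case problems. It is not an unconditional lower bound, and it does not rule out good methods for restricted data or approximate notions of equivariance.

Three questions remain. We do not know whether the reduction to tournaments in Theorem 8 can be completed using a graph breaker alone. Our iteration of weak breakers requires outputs of order no larger than the inputs, although complete breakers need no such restriction. Finally, Proposition 9 addresses only a logarithmic excess of entropy, and it would be useful to know how far that threshold can be raised.

## Appendix A. Background

**Tensors.** An element of $T_k(\Omega)$ is a function $x:\Omega^k\to\{0,1\}^*$, and $(g\cdot x)(w)=x(g^{-1}w)$. Tuples and finite sets of strings are encoded as strings, with sets listed in sorted order. Strings are compared lexicographically. A tensor is lifted to a higher order by ignoring the extra arguments, which commutes with the action and preserves stabilizers. We identify $\Omega$ with the constant tuples in $\Omega^k$, and call elements of $T_2$ *matrices*.

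The tensor $\mathrm{rank}(x)$ replaces each entry by its position among the sorted distinct entries of $x$. This operation is equivariant and preserves stabilizers.

**Algorithms.** All finite sets are numbered, and groups are given by lists of generators. The function computed by an algorithm may depend on this list in any way. Whenever a proof compares two runs, both use the same list and the same numbering. Randomized algorithms have bounded error and may draw uniform permutations. Logarithms are to base 2.

**Known results.** We use the following facts.

- **(F1)** Orbits, pointwise stabilizers, and elements mapping one point of an orbit to another can be computed efficiently in a permutation group (Furst et al., 1980).
- **(F2)** For solvable $G\le\mathrm{Sym}(\Omega)$, stabilizers of elements of $T_1(\Omega)$ and a canonicalization $T_1(\Omega)\to G$ can be computed efficiently (Luks, 1982; Babai and Luks, 1983). The same holds for fixed $k$, since $T_k(\Omega)=T_1(\Omega^k)$.
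- **(F3)** Computing generators of the automorphism group of a tournament reduces in polynomial time to tournament isomorphism (Arvind et al., 2010; see Schweitzer, 2017, Theorems 3 and 4). This group has odd order, so it is solvable (Feit and Thompson, 1963).

## Appendix B. Proofs

The proofs use Lemmas 10–13, which are established independently in Appendix C.

### B.1. Proposition 3

We use random relabeling, as in the non-isomorphism protocol of Goldreich et al. (1991).

Let $B,B'$ be asymmetric graphs on $[s]$. Put $B_0=B_2=B$ and $B_1=B_3=B'$. Form a matrix on $\mathbb Z_4\times[s]$ whose entry at $((i,u),(j,v))$ records $j-i$ and, if $i=j$, also $B_i(u,v)$. An automorphism consists of a translation $a\in\mathbb Z_4$ and isomorphisms $B_i\to B_{i+a}$, which are unique when they exist.

Encode this matrix as a simple graph $x$ by Lemma 12, and let $\tau$ be the automorphism induced by $(i,u)\mapsto(i+2,u)$. If $B\not\cong B'$, then $G_x=\{e,\tau\}$. If $B\cong B'$, then $G_x=\langle\rho\rangle$ is cyclic of order four, with $\rho^2=\tau$.

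A *trial* draws a uniform permutation $g$ of the nodes, runs the algorithm on $(g\cdot x,\,g\tau g^{-1})$, and applies $g^{-1}$ to the output to obtain $y$. The trial fails if the algorithm exceeds its time bound, if its output is invalid, or if $\tau\cdot y=y$. Run two independent trials, with results $y,y'$. Answer "non-isomorphic" exactly when neither fails and $y'\in\{y,\tau\cdot y\}$.

If $B\not\cong B'$, relaxed equivariance puts both results in $\{\phi(x),\tau\cdot\phi(x)\}$, so the answer is always correct.

Suppose that $B\cong B'$. Replacing $g$ by $g\rho^{-1}$ leaves the algorithm's input unchanged and replaces $y$ by $\rho\cdot y$. It does not affect failure. The law of a trial is therefore invariant under $\rho$. If $\tau\cdot y\ne y$, the sets $\{y,\rho^2\cdot y\}$ and $\{\rho\cdot y,\rho^3\cdot y\}$ are disjoint, and they are equally likely to contain $y'$. The error probability is thus at most $1/2$, and repetition reduces it. ∎

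### B.2. Lemma 5

*The query.* Let $t$ be the first point moved by $\sigma$ in the numbering of $\Delta$, and put $\pi(i)=\sigma^i(t)$ for $i\in\mathbb Z_M$. Define $Z\in T_1(\Delta\times\mathbb Z_M)$ by

$$Z(w,i)=\big(z(w),\ \mathbf 1[w=\pi(i)]\big).$$

The group acts by $(g,a)(w,i)=(gw,i+a)$. It transforms the data defining $Z$ by

$$(z,\pi)\ \longmapsto\ \big(g\cdot z,\ \ i\mapsto g\pi(i-a)\big). \tag{2}$$

Since $z$ is asymmetric, the stabilizer of $Z$ is $\{e\}\times p\mathbb Z_M$. We have $M>|\Delta|^k\ge p$, so $p$ divides $M/p$, and $(e,M/p)$ is a nontrivial element of this stabilizer. The output $y$ of the complete breaker on $Z$ is therefore not fixed by $(e,M/p)$.

*Reading off a point.* For $w\in\Delta^k$ and $q\in\mathbb Z_M^k$, define a word indexed by $j\in\mathbb Z_M$:

$$f_{w,q}(j)=y\big((w_1,q_1+j),\dots,(w_k,q_k+j)\big).$$

Write $q+c$ for the result of adding $c$ to every coordinate of $q$, and set

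$$F_q=\{f_{w,q}:w\in\Delta^k\},\qquad s(c)=(F_{q+c})_{q\in\mathbb Z_M^k}\quad(c\in\mathbb Z_M).$$

Let $S$ be the shift $(Sf)(j)=f(j+1)$, applied elementwise to sets and lists. Since $f_{w,q+1}=Sf_{w,q}$, we have $s(c)=S^cs(0)$. The level sets of $s$ are thus the cosets of the subgroup $P=\{a:S^as(0)=s(0)\}$.

Because $(e,M/p)$ does not fix $y$, some word $f=f_{w,q}$ satisfies $S^{M/p}f\ne f$. Every nontrivial subgroup of $\mathbb Z_M$ contains $M/p$, so the $M$ shifts of $f$ are distinct. If $P=\mathbb Z_M$, all of them would belong to $F_q$. This is impossible, as $|F_q|\le|\Delta|^k<M$. Hence $P$ is proper, and so $P\le p\mathbb Z_M$.

It follows that $\pi$ is constant on the set of $c$ that minimize $s(c)$. Define $\psi(z,\sigma)$ to be its value there. Since $M\le p|\Delta|^k$ and $k$ is fixed, the computation is efficient.

*Equivariance.* Let $(z',\sigma')=(g\cdot z,g\sigma g^{-1})$, and use primes for the objects built from this pair. For some $a$ we have $t'=g\sigma^{-a}(t)$, and so $\pi'(i)=g\pi(i-a)$. By (2), $Z\sim Z'$. By (1), some $(h,b)$ maps $(Z,y)$ to $(Z',y')$.

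Then $h\cdot z=g\cdot z$, and asymmetry forces $h=g$. Consequently

$$\pi'(i+b)=g\pi(i),\qquad f'_{gw,\,q+b}=f_{w,q}.$$

The second identity gives $F'_{q+b}=F_q$, and hence $s'(c+b)=s(c)$. If $c$ minimizes $s$, then $c+b$ minimizes $s'$. Therefore $\psi(z',\sigma')=\pi'(c+b)=g\,\psi(z,\sigma)$. ∎

### B.3. Lemma 6

*The group.* Let $p$ be the least prime dividing $|U|$, and let $A=\mathbb Z_p^{\Omega\times\Omega}$. Define the divergence $\partial:A\to\mathbb Z_p^\Omega$ by

$$(\partial f)(u)=\sum_{v\in\Omega}\big(f(u,v)-f(v,u)\big).$$

It is additive, commutes with the action of $\Gamma$ on coordinates, and satisfies $\sum_u(\partial f)(u)=0$.

The group $G=A\rtimes\Gamma$ acts faithfully on

$$\Lambda=\Omega\ \sqcup\ (\Omega\times\Omega\times\mathbb Z_p)\ \sqcup\ (\Omega\times\mathbb Z_p),$$

with $(f,\gamma)$ acting by

$$u\mapsto\gamma u,\qquad (u,v,j)\mapsto\big(\gamma u,\gamma v,\,j+f(\gamma u,\gamma v)\big),\qquad (u,j)\mapsto\big(\gamma u,\,j+(\partial f)(\gamma u)\big).$$

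As generators we take those of $\Gamma$ and the standard basis of $A$. This list depends on $(x,U)$ only through $p$.

*The query.* For $t\in\mathbb Z_p^\Omega$, define $z=z[x,U,t]\in T_1(\Lambda)$ by

$$z(u)=\big(x(u),\mathbf 1[u\in U]\big),\qquad z(u,v,j)=\mathbf 1[(u,v)\notin U^2\text{ and }j=0],\qquad z(u,j)=\mathbf 1[j=t(u)].$$

Comparing the three parts of $\Lambda$ shows that $(f,\gamma)$ maps $z[x,U,t]$ to $z[x',U',t']$ if and only if

$$x'=\gamma\cdot x,\qquad U'=\gamma U,\qquad f=0\text{ outside }U'\times U',\qquad t'=\gamma\cdot t+\partial f. \tag{3}$$

Let $u_0$ be the first element of $U$ and take $t=\delta_{u_0}$, its indicator. Apply the complete breaker for $G$ to $z=z[x,U,t]$, obtaining $y\in T_k(\Lambda)$.

*The charges.* Put $\Delta=\Lambda^k$ and $\hat z(\lambda)=(z(\lambda_1),y(\lambda))$. Then $\hat z\in T_1(\Delta)$ is asymmetric under $G$. Let $\sigma_{uv}\in\mathrm{Sym}(\Delta)$ be the $p$-cycle $(u,v,j)\mapsto(u,v,j+1)$ on constant tuples, fixing all other points. For $g=(f,\gamma)$ we have $g\sigma_{uv}g^{-1}=\sigma_{\gamma u,\gamma v}$.

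Using Lemma 5, define $a\in A$ by

$$\psi(\hat z,\sigma_{uv})=(u,v,a(u,v))\quad\text{for }(u,v)\in U^2,$$

and by $a=0$ elsewhere. Set

$$c=t-\partial a\ \in\ \mathbb Z_p^\Omega .$$

Both $t$ and $\partial a$ vanish outside $U$, so $\sum_{u\in U}c(u)=1$. Since $p$ divides $|U|$, the function $c$ is not constant on $U$. Regard its values as integers in $\{0,\dots,p-1\}$, and let $\chi(x,U)$ be the set of its minimizers in $U$. This is a nonempty proper subset of $U$.

*Relaxed equivariance.* Suppose that $(x',U')=\gamma_0\cdot(x,U)$, and use primes for the second run. Let $f_0$ be the indicator of the pair $(u_0',\gamma_0u_0)\in U'\times U'$. Then $\partial f_0=\delta_{u_0'}-\delta_{\gamma_0u_0}$, so $(f_0,\gamma_0)$ satisfies (3). Thus $z\sim z'$.

By (1), some $g=(f,\gamma)$ maps $(z,y)$ to $(z',y')$. It satisfies (3) and maps $\hat z$ to $\hat z'$. The equivariance of $\psi$ gives

$$a'(\gamma u,\gamma v)=a(u,v)+f(\gamma u,\gamma v)\quad\text{for }(u,v)\in U^2.$$

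For all other pairs, the three terms vanish. Hence $a'=\gamma\cdot a+f$, and

$$c'=(\gamma\cdot t+\partial f)-\partial(\gamma\cdot a+f)=\gamma\cdot c.$$

Therefore $\gamma$ maps $(x,U,\chi(x,U))$ to $(x',U',\chi(x',U'))$, which is (1). ∎

### B.4. Theorem 4

**(a) implies (b).** Apply (a) to the faithful action of $G$ on $\Omega^k$, obtaining a canonicalization $\kappa:T_k(\Omega)\to G$. The tensor $r(w)=w_1$ is asymmetric. Hence $x\mapsto\kappa(x)\cdot r$ is a complete breaker, and in particular a weak one.

**(b) implies (c).** Lift the input to order $k$ and apply Lemma 11. The composite is relaxed equivariant by Lemma 10.

**(c) implies (a).** Let $\Gamma\le S_n$ and $x\in T_1([n])$. As in Gurevich (1997), we refine a coloring until it becomes an ordering.

Start with the constant coloring $r_0$. If $r_i$ is not injective, let $U_i$ be the non-singleton color class of smallest color. Regard $(x,r_i)$ as one element of $T_1([n])$, and use Lemma 6 to define

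$$r_{i+1}=\mathrm{rank}\big(r_i,\ \mathbf 1_{\chi((x,r_i),\,U_i)}\big).$$

Each step adds a color, so after $n-1$ steps we reach an injective coloring $r$.

Suppose that $(x,r_i)\sim(x',r_i')$. Any element relating these pairs maps $U_i$ to $U_i'$. Lemma 6 then gives $(x,r_{i+1})\sim(x',r'_{i+1})$. By induction, $x\mapsto r$ is relaxed equivariant.

Let $\kappa(x)$ be the element $\gamma\in\Gamma$ that lexicographically minimizes $(r(\gamma1),\dots,r(\gamma n))$. It is unique because $r$ is injective. It can be found greedily. Once the images of $1,\dots,i-1$ are fixed, the remaining candidates form a left coset of the pointwise stabilizer of those points. By (F1), we can list the possible images of $i$ and keep the one of smallest color.

Replacing $r$ by $\gamma_0\cdot r$ replaces the minimizer $\gamma$ by $\gamma_0\gamma$. By Lemma 10, $\kappa$ is relaxed equivariant, so it is a canonicalization.

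Finally, the breaker was called only for $G=\mathbb Z_p^{[n]\times[n]}\rtimes\Gamma$ on $\Lambda$, and for $G\times\mathbb Z_M$ on $\Lambda^k\times\mathbb Z_M$, with $p\le n$ prime. Both are semidirect products of an abelian $p$-group with $\Gamma$. The bounds $|\Lambda|\le3n^3$ and $M\le p|\Lambda|^{k^2}$ give the stated number of points. ∎

### B.5. Corollary 7

Run the reduction from (b) to (a) on an input with $\Gamma_x=\{e\}$. By (3), the stabilizer of each query $z$ in Appendix B.3 lies in $A$. The stabilizer of each query $Z$ in Appendix B.2 lies in $\mathbb Z_M$. The iteration of Lemma 11 only shrinks these stabilizers.

Every tensor passed to the weak breaker therefore has its stabilizer inside a known abelian $p$-group. We compute generators by (F2) and supply them. If the stabilizer is trivial, we use a constant output. The set of admissible inputs is invariant under the group, so all uses of (1) remain valid. ∎

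### B.6. Proposition 9

We may assume $k\ge2$ and $n\ge2$.

*Collisions.* Let $\nu_x$ be the law of the isomorphism class of $(x,y)$, where $y$ is drawn from $\mu(\cdot\mid x)$. By equivariance, it depends only on the isomorphism class of $x$. Given the class of $(x,y)$, the output $y$ is uniform on a $G_x$-orbit of size $|G_x|$. Hence

$$H(\nu_x)=H(\mu(\cdot\mid x))-\log|G_x|\le c\log n.$$

For independent samples $y,y'$, Jensen's inequality and the same uniformity give

$$\sum_o\nu_x(o)^2\ge2^{-H(\nu_x)}\ge n^{-c},\qquad \Pr[y=y']=\frac1{|G_x|}\sum_o\nu_x(o)^2. \tag{4}$$

*Asymmetric matrices.* Let $B_1,B_2$ be asymmetric matrices on $[s]$, with $s\ge2$. Form a matrix on $[t]\times\{1,2\}\times[s]$. Its entry at $((i,b,u),(i,b,v))$ is $(i,B_b(u,v))$, and all other entries are blank. Its stabilizer has order $2^t$ if $B_1\cong B_2$, and order $1$ otherwise.

By Lemma 12, it has an encoding as a simple graph on at most $(ts)^C$ nodes, for an absolute constant $C$. Put $\eta=(ts)^{-cC}$, and choose $t=O(\log s)$ so that $2^{-t}\le\eta/2$. By (4), two samples for this graph coincide with probability at least $\eta$ if $B_1\not\cong B_2$, and at most $\eta/2$ otherwise. Polynomially many samples distinguish the two cases with exponentially small error.

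*General graphs.* Encode a pair $(x,y)$ as the matrix on $[n]^k$ with entries

$$(w,w')\mapsto\big(x(w_1,w_2),\ y(w),\ Q(w,w')\big),$$

where $Q$ is defined in Lemma 13. By that lemma, the matrix is asymmetric when $G_x\cap G_y=\{e\}$, and two such matrices are isomorphic exactly when the pairs are.

Given graphs $x,x'$, sample $y$ and $y'$ independently from their distributions and test the two matrices as above. If $x\not\sim x'$, the matrices are never isomorphic. If $x\sim x'$, they are isomorphic with probability at least $n^{-c}$, by (4). Thus $O(n^c)$ repetitions decide isomorphism. ∎

### B.7. Theorem 8

Under either hypothesis, Lemmas 11 and 12 give an efficient complete breaker $\phi:T_2\to T_k$ for the full symmetric groups, for some fixed $k\ge2$.

*Isomorphism.* For a uniform permutation $g$, the law of $g^{-1}\cdot\phi(g\cdot x)$ is equivariant. It is supported on $G_x\cdot\phi(x)$, so its entropy is $\log|G_x|$. Proposition 9 applies with $c=0$.

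*Constructing a tournament.* Let $\Delta=[n]^k$. We first obtain a complete breaker for $S_n\times\mathbb Z_M$ on $\Delta\times\mathbb Z_M$. Given $Z\in T_1(\Delta\times\mathbb Z_M)$, apply $\phi$ to the matrix $(\xi,\xi')\mapsto(R(\xi,\xi'),Z(\xi))$, with $R$ as in Lemma 13. Any permutation relating two such matrices preserves $R$, so it lies in $S_n\times\mathbb Z_M$. Relaxed equivariance and completeness therefore carry over, and Lemma 5 is available for $S_n$ acting on $\Delta$.

For a graph $x$ with $n\ge2$, put $z(w)=(x(w_1,w_2),\phi(x)(w))$. This element of $T_1(\Delta)$ is asymmetric. Define a tournament $\theta$ by directing each pair $\{u,v\}$ toward $\psi(z,(u\ v))$, using $p=2$. The map $z\mapsto\theta$ is equivariant, so $x\mapsto\theta$ is relaxed equivariant by Lemma 10.

*Canonicalizing the graph.* Let $\lambda\in S_n$ be the canonicalization of $\theta$. The tournament $\theta^*=\lambda^{-1}\cdot\theta$ depends only on the orbit of $x$. Canonicalization of tournaments also decides their isomorphism. By (F3), we can therefore compute from $\theta^*$ generators of its solvable automorphism group $K$. Let $\kappa_K$ be the canonicalization for $K$ given by (F2), and define

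$$\kappa(x)=\lambda\,\kappa_K(\lambda^{-1}\cdot x).$$

If $x\sim x'$, some $g$ maps $(x,\theta)$ to $(x',\theta')$. Then $\lambda'^{-1}g\lambda$ lies in $K$ and maps $\lambda^{-1}\cdot x$ to $\lambda'^{-1}\cdot x'$. Hence $\kappa(x)^{-1}\cdot x=\kappa(x')^{-1}\cdot x'$, as required.

*The converse in the last assertion.* A graph canonicalization gives a relaxed equivariant ordering of the nodes, which is a complete breaker. Apply it to the encoding of a tournament from Lemma 12, and restrict the ordering to layer $0$. This gives a relaxed equivariant ordering of the tournament's nodes, and hence a canonicalization. ∎

## Appendix C. Properties of Relaxed Equivariance

### C.1. Composition

Kaba and Ravanbakhsh (2023) state that relaxed equivariance is preserved by composition. An additional hypothesis is needed. Let $C_2$ act on $\{\pm1\}$ by negation. The map from $\{\pm1\}$ to a point and the map from that point to $+1$ are both relaxed equivariant, but their composite is not. We use the following version.

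**Lemma 10.** Let $\phi_1:X\to Y$ and $\phi_2:Y\to Z$ be relaxed equivariant. If $\phi_2$ is equivariant, or if $G_{\phi_1(x)}\le G_x$ for all $x$, then $\phi_2\circ\phi_1$ is relaxed equivariant.

*Proof.* Let $x\sim x'$, and put $y=\phi_1(x)$ and $y'=\phi_1(x')$. Some $g$ maps $(x,y)$ to $(x',y')$. If $\phi_2$ is equivariant, $g$ also maps $\phi_2(y)$ to $\phi_2(y')$. In the other case, take $h$ mapping $(y,\phi_2(y))$ to $(y',\phi_2(y'))$. Then $g^{-1}h\in G_y\le G_x$, so $h\cdot x=x'$. ∎

### C.2. Iteration

**Lemma 11.** Let $\phi:T_k(\Omega)\to T_k(\Omega)$ be a weak breaker, with $|\Omega|=n$. Using $n^2$ calls to $\phi$, we can efficiently compute a relaxed equivariant function $T_k(\Omega)\to T_k(\Omega)$ whose values are all asymmetric.

*Proof.* Let $F(x)=\mathrm{rank}(x,\phi(x))$, with entries paired coordinatewise. This function is relaxed equivariant, and $G_{F(x)}=G_x\cap G_{\phi(x)}$. Its iterates are relaxed equivariant by Lemma 10. Each step at least halves a nontrivial stabilizer, so $n^2\ge\log n!$ steps suffice. After the first step, all entries are integers at most $n^k$, so the queries have polynomial size. ∎

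### C.3. Encodings

**Lemma 12.** A matrix $x\in T_2(V)$ with $|V|\ge2$ can be efficiently encoded as a simple graph $E(x)$ on $(V\times I)\sqcup J$, where $I$ and $J$ depend only on the number of distinct entries of $x$. For $g\in\mathrm{Sym}(V)$, let $\hat g$ act by $g$ on the first coordinate and fix $J$. Then $E(g\cdot x)=\hat g\cdot E(x)$, and the automorphisms of $E(x)$ are exactly the $\hat g$ with $g\cdot x=x$.

Consequently, an efficient weak or complete breaker from simple graphs to $T_k$ gives one of the same kind from $T_2$ to $T_k$, for the full symmetric groups.

*Proof.* Replace the entries by their ranks $1,\dots,L$, and take $I=\{*,0,1,\dots,L\}$. Call each set $V\times\{i\}$ a layer. Join $(v,*)$ to $(v,i)$ for $0\le i\le L$, and join $(u,0)$ to $(v,\ell)$ whenever $x(u,v)=\ell$. For $1\le j\le L+2$, add a node $m_j$ adjacent to the whole $j$-th layer, and attach to $m_j$ a path with $j$ edges. The added nodes form $J$. The construction commutes with $\mathrm{Sym}(V)$.

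Layer nodes have degree at least two, and each $m_j$ has degree at least three. The only leaves are the ends of the paths, and the $j$-th leaf is at distance $j$ from the nearest node of degree at least three. Every automorphism therefore fixes $J$ pointwise and preserves each layer. The edges to layer $*$ force it to act by the same permutation $g$ on all layers. The remaining edges are preserved exactly when $g\cdot x=x$.

For $\iota\in I$, write $\iota(v)=(v,\iota)$. For $\iota\in J$, write $\iota(v)=\iota$. Given the output $y$ of the graph breaker on $E(x)$, define

$$\bar y(v_1,\dots,v_k)=\big(y(\iota_1(v_1),\dots,\iota_k(v_k))\big)_{(\iota_1,\dots,\iota_k)\in(I\sqcup J)^k}.$$

The map $y\mapsto\bar y$ is injective and commutes with $\mathrm{Sym}(V)$. If $x\sim x'$, then $E(x)\cong E(x')$, and every isomorphism between them has the form $\hat h$ with $h\cdot x=x'$. Thus $x\mapsto\bar y$ satisfies (1). Moreover, an element $g\in G_x$ fixes $\bar y$ exactly when $\hat g$ fixes $y$. Both breaker properties are therefore preserved. ∎

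**Lemma 13.** Define matrices on $[n]^k$ and on $[n]^k\times\mathbb Z_M$ by

$$Q(w,w')=\{(a,b):w_a=w'_b\},\qquad R\big((w,i),(w',i')\big)=\big(Q(w,w'),\ i'-i\big).$$

Their automorphism groups are $S_n$ and $S_n\times\mathbb Z_M$, respectively.

*Proof.* These groups preserve the matrices. An automorphism of $Q$ preserves the set of constant tuples, which are recognized from $Q(w,w)$. It thus induces some $\gamma\in S_n$. The entries between $w$ and the constant tuples determine each coordinate of $w$, so the automorphism acts as $\gamma$ on every coordinate.

An automorphism of $R$ preserves the differences $i'-i$, so it translates the second component. It also preserves the relation $w=w'$, which is determined by $Q(w,w')$. It therefore acts on the first component by a single automorphism of $Q$. ∎
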